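# Discovering Direct Causes with the Smallest Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find the features that directly cause the predictions of a black-box model using conditional independence tests. For every predictive graph and every distribution faithful to it, we determine exactly how large the conditioning sets must be. We then present a sound and complete algorithm that attains this size $\kappa$ without knowing it. The algorithm assumes only canonicity and allows hidden confounders. With $n$ features and $c$ direct causes, it runs $O(n^{\min\{\kappa,w,c-1\}+2})$ tests, where $w$ is at most the treewidth, and at most the maximum degree, of the Markov network of the features. The exponent is optimal up to an additive 2. These results rest on an exact independence rule, which subsumes the rule of Chen and Bhatia and is complete when both of their assumptions hold.

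## 1 Introduction

A predictive model may receive many features and use only some of them. Knowing which ones it uses helps to explain its decisions and to choose which data to collect. Chen and Bhatia (2024) represent such a model as a mechanism in a causal graph and call these features the *direct causes* of the outcome. Their main result is that, under two assumptions called canonicity and weak faithfulness, the direct causes are returned by an adjacency search equipped with a rule for skipping tests (their Theorem 13 and Corollary 14). With $n$ features and $c$ direct causes, the search runs $O(n^{c+1})$ independence tests and conditions on up to $c$ features. Under canonicity alone, they turn to a Markov blanket algorithm (Yu et al. 2018).

Both costs can be far from necessary. To illustrate, consider a model that uses all readings of a Markov chain $X_1\to\cdots\to X_n$. The skipping rule never applies, so adjacency search runs $n2^{n-1}$ tests and eventually conditions on $n-1$ features. Yet $X_i$ is independent of the other readings given its neighbors in the chain. Any dependence between $X_i$ and the outcome that survives conditioning on these neighbors must therefore be direct. The difference matters because the contingency table of a test grows exponentially with its *order*, the size of its conditioning set.

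This raises two questions: what is the least order at which the direct causes can be discovered, and can it be attained with few tests? We first show that, under the two assumptions, a test on the outcome reports exactly whether a certain set of features contains a direct cause. This yields a complete rule for skipping tests. We then give formulas for the least order, $\kappa$ under canonicity and $\kappa'\le\kappa$ under both assumptions. These are exact on each individual predictive graph. Our main result (Theorem 11) is an algorithm that attains the least order with $O(n^{\min\{\kappa,w,c-1\}+2})$ tests, where $w$ is a width of the feature distribution. In particular, features of bounded treewidth or bounded degree require only polynomially many tests of optimal order, however many direct causes there are.

The closest result of this kind is due to Korhonen, Fomin and Parviainen (2024), who determine the least order for learning an entire undirected Markov network. For bounded treewidth, they obtain polynomially many tests at twice that order. They also point out that colliders prevent their connectivity parameter from carrying over to Bayesian networks. Our local problem allows colliders and hidden confounders, and our polynomial bound loses nothing in the order. Other work studies what tests of a prescribed order reveal about a DAG (Wienöbst and Liśkiewicz 2020; Kocaoglu 2023), assumes a bound on the separating sets (Lee, Krishnamoorthy and Piatkowski 2026), or reduces the number of tests without limiting their order (Franquesa Monés, Zhang and Uhler 2026). The idea in the chain example appears in Chandrasekaran and Klivans (2025), who learn juntas by conditioning each feature on all its neighbors in a Markov network.

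Section 2 reviews the background, and Section 3 introduces the independence rule. Section 4 defines $\kappa$ and $\kappa'$ and shows that they are necessary. Section 5 presents the algorithm, Section 6 compares it with existing methods, and Section 7 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

Variables are discrete, and bold letters denote sets of variables. We consider a distribution $\Pr$ over $n$ features $\mathbf X$ and an outcome $Y$, with $\Pr(\mathbf X)>0$. We write $\mathcal I(\mathbf A,\mathbf Z,\mathbf B)$ if $\mathbf A$ and $\mathbf B$ are independent given $\mathbf Z$, and $\overline{\mathcal I}(\mathbf A,\mathbf Z,\mathbf B)$ otherwise.

### 2.1 Direct Causes and Independence Tests

Causal graphs are acyclic directed mixed graphs (ADMGs), whose bidirected edges stand for hidden confounders. A *predictive graph* is an ADMG over $\mathbf X,Y$ in which every edge at $Y$ has the form $X\to Y$. Any $\Pr$ as above is induced by a predictive graph, with $\Pr(Y\mid\mathbf X)$ as the predictive model. By Proposition 6 of Chen and Bhatia (2024), the direct causes are
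$$\mathbf C=\{X\in\mathbf X:\ \overline{\mathcal I}(X,\mathbf X\setminus\{X\},Y)\}.$$
We write $c=|\mathbf C|$. A graph and a distribution are *P-MAPs* of each other if the m-separations of the graph are exactly the independencies of the distribution.

**Definition 1** (Chen and Bhatia 2024). *The distribution $\Pr$ is canonical if it is a P-MAP of some ADMG. It is weakly faithful if $\overline{\mathcal I}(X,\mathbf Z,Y)$ for all $X\in\mathbf C$ and $\mathbf Z\subseteq\mathbf X\setminus\{X\}$.*

A P-MAP of a predictive graph has both properties, and its direct causes are the parents of $Y$.

A *test* asks whether $\mathcal I(A,\mathbf Z,B)$ holds for two variables $A,B$, and its *order* is $|\mathbf Z|$. It is an *outcome test* if $A$ or $B$ is $Y$, and a *feature test* if it does not involve $Y$. We call a test *positive* if it finds dependence and *negative* otherwise. Algorithms are deterministic and access $\Pr$ only through tests, which are answered correctly. Our lower bounds also allow tests that condition on $Y$.

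### 2.2 Walks and Separation

A walk may repeat variables. It is *$\mathbf Z$-open* if its ends are outside $\mathbf Z$ and each interior occurrence of a variable is a collider iff that variable is in $\mathbf Z$. A *collider path* is a path whose interior variables are all colliders; a single edge qualifies.

We write $\mathrm{An}(\mathbf A)$ for $\mathbf A$ together with its ancestors, and call $\mathbf A$ *ancestral* if $\mathrm{An}(\mathbf A)=\mathbf A$. For an ancestral set $\mathbf A$ of a graph $G$, the *augmented graph* $G^{\mathbf A}$ is the undirected graph on $\mathbf A$ that joins two variables iff there is a collider path between them inside $\mathbf A$. We use four standard facts.

- **(F1)** Two variables $A,B$ are m-connected given $\mathbf Z$ iff a $\mathbf Z$-open walk joins them. Such a walk lies in $\mathrm{An}(\{A,B\}\cup\mathbf Z)$. Two sets are m-separated iff all pairs of their members are; see, e.g., Koster (2002).
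- **(F2)** Disjoint sets $\mathbf U,\mathbf V$ are m-separated by $\mathbf Z$ iff $\mathbf Z$ separates them in $G^{\mathbf A}$, where $\mathbf A=\mathrm{An}(\mathbf U\cup\mathbf Z\cup\mathbf V)$ (Richardson 2003).
- **(F3)** The m-separations among any subset of the variables of an ADMG are those of a *maximal ancestral graph* (MAG), a type of ADMG in which every non-adjacent pair can be m-separated (Richardson and Spirtes 2002). Given one separating set for each separable pair, the FCI orientation rules yield such a MAG in polynomial time (Zhang 2008).
- **(F4)** Almost every discrete parameterization of a DAG is strictly positive and a P-MAP of it (Meek 1995). Replacing bidirected edges by hidden parents, every ADMG therefore has a strictly positive P-MAP.

### 2.3 Width of the Features

The *Markov network* $M$ of the features joins two features iff they are dependent given all other features. It does not involve $Y$. We write $\Delta$ for its maximum degree.

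**Definition 2.** *The width $w$ is the least integer for which the features can be ordered with the following property. Every feature $V$ has a set $\mathbf S_V\subseteq\mathbf X\setminus\{V\}$ of size at most $w$ such that the component $\mathbf B_V$ of $V$ in $M-\mathbf S_V$ contains no feature later than $V$.*

This parameter is known in graph theory as $\infty$-admissibility or $\infty$-degeneracy; see, e.g., Richerby and Thilikos (2011). Taking $\mathbf S_V$ to be the neighbors of $V$ shows that $w\le\Delta$. Taking an optimal elimination ordering, with $\mathbf S_V$ the later features reachable from $V$ through earlier ones, shows that $w$ is at most the treewidth of $M$.

## 3 An Exact Independence Rule

Adjacency search reads a test $\mathcal I(X,\mathbf Z,Y)$ as a statement about $X$ alone. We show that it is a statement about the following set.

**Definition 3.** *Let $X$ be a feature and $\mathbf Z\subseteq\mathbf X\setminus\{X\}$. The pool of the test $\mathcal I(X,\mathbf Z,Y)$ is*
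$$\mathbf D(X,\mathbf Z)=\{X\}\cup\{V\in\mathbf X\setminus(\mathbf Z\cup\{X\}):\ \overline{\mathcal I}(X,\mathbf Z,V)\}.$$

Pools are computed by feature tests of order $|\mathbf Z|$, so they do not depend on the predictive model.

**Theorem 4.** *Let $\Pr$ be canonical.*

*(a) An outcome test whose pool contains no direct cause is negative.*

*(b) An outcome test whose pool contains exactly one direct cause is positive.*

*(c) $\Pr$ is weakly faithful iff every outcome test whose pool contains a direct cause is positive.*

That is, under both assumptions, discovering direct causes is a *group testing* problem. A negative test excludes its entire pool, and a positive test confirms a feature once the rest of its pool is excluded. These two inferences are standard in group testing; see, e.g., Aldridge, Baldassini and Johnson (2014). Excluding one feature through a test on another also resembles the zero-effect rule of Entner, Hoyer and Spirtes (2013).

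The theorem tells us exactly which outcome tests can be skipped.

**Corollary 5.** *Let $\Pr$ be canonical and weakly faithful. Suppose some outcome tests have been run. Let $\mathbf U$ be the features outside all pools of negative tests, and let $\mathbf P_1,\dots,\mathbf P_t$ be the pools of the positive tests. A further outcome test with pool $\mathbf Q$ is negative if $\mathbf Q\cap\mathbf U=\emptyset$, and positive if $\mathbf P_j\cap\mathbf U\subseteq\mathbf Q$ for some $j$. In every other case, both answers occur among canonical, weakly faithful distributions with the same feature independencies and the same earlier answers.*

The *I-decomposability rule* of Chen and Bhatia skips $\mathcal I(X,\mathbf Z\cup\mathbf W,Y)$ when $\mathcal I(X,\mathbf Z,Y)$ was positive and $\mathbf W$ is independent of $\{X\}\cup\mathbf Z$. Their Theorem 11, applied to pairs of features, gives $\mathbf D(X,\mathbf Z)\subseteq\mathbf D(X,\mathbf Z\cup\mathbf W)$ in this situation. Their rule is thus a special case of the corollary.

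## 4 Lower Bounds on the Conditioning Sets

Theorem 4 suggests placing each feature in a pool that contains no other direct cause. We next measure the order that this requires.

**Definition 6.** *Let $V$ be a feature and $\mathbf T\subseteq\mathbf X\setminus\{V\}$. A pair $(X,\mathbf Z)$ isolates $V$ from $\mathbf T$ if $\mathbf D(X,\mathbf Z)$ contains $V$ and is disjoint from $\mathbf T$. A set $\mathbf Z$ shields $V$ from $\mathbf T$ if $(V,\mathbf Z)$ isolates $V$ from $\mathbf T$. Let $\mathrm{iso}(V,\mathbf T)$ and $\mathrm{sh}(V,\mathbf T)$ be the least $|\mathbf Z|$ in the two cases, and let*
$$\kappa'=\max_{V\in\mathbf X}\mathrm{iso}(V,\mathbf C\setminus\{V\}),\qquad \kappa=\max\Big\{\kappa',\ \max_{V\in\mathbf X\setminus\mathbf C}\mathrm{sh}(V,\mathbf C)\Big\}.$$

An empty maximum is $0$. A shield may overlap $\mathbf T$. For canonical $\Pr$, both $\mathbf T$ itself and the set of neighbors of $V$ in $M$ are shields, so
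$$\kappa'\le\kappa\le\min\{c,\Delta\}.$$

### 4.1 Canonicity

The following bounds hold for every predictive graph and, by (F4), for almost all of its parameterizations.

**Theorem 7.** *Let $\Pr$ be a P-MAP of a predictive graph.*

*(a) Every algorithm that is correct on all canonical, weakly faithful distributions runs a test of order at least $\kappa'$ on $\Pr$.*

*(b) Every algorithm that is correct on all canonical distributions runs a test of order at least $\kappa$ on $\Pr$.*

*Both statements hold even if all feature independencies are given for free.*

### 4.2 Weak Faithfulness

Assuming weak faithfulness in addition to canonicity can lower the order from $c$ to $0$. To illustrate, let $A_1,\dots,A_c,B$ be roots with a common child $V$, and let the parents of $Y$ be $A_1,\dots,A_c$. Any set that separates $V$ from $Y$ contains every $A_i$, and $\kappa=c$. On the other hand, $\mathbf D(B,\emptyset)=\{B,V\}$ and $\mathbf D(A_i,\emptyset)=\{A_i,V\}$, so $\kappa'=0$.

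Weak faithfulness cannot replace canonicity, however, even when $M$ has no edges.

**Proposition 8.** *For every $n\ge3$, there is a weakly faithful distribution with mutually independent features on which every algorithm that is correct on all weakly faithful distributions runs a test of order at least $n-2$.*

## 5 Discovery at the Optimal Order

Our algorithm proceeds in levels $k=0,1,\dots$ and uses tests of order at most $k$ at level $k$. In the *first phase*, it runs all outcome and feature tests of that order. This becomes too expensive when $\kappa$ is large, so it switches to a *second phase* after level $w$. The following result shows that the feature independencies are fully known by then.

**Proposition 9.** *Let $\Pr$ be canonical.*

*(a) From the feature tests of order at most $k$, one can decide in time $n^{k+O(1)}$ whether $w\le k$. If $k=w$, one can also compute an ordering with sets $\mathbf S_V,\mathbf B_V$ as in Definition 2, and an ADMG $H$ that is a P-MAP of $\Pr(\mathbf X)$.*

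*(b) $\mathrm{sh}(V,\mathbf T)\le\max\{w,\mathrm{iso}(V,\mathbf T)\}$ for all $V$ and $\mathbf T$.*

Given $H$, a smallest shield from a known set $\mathbf T$ is a minimum cut, as for minimum d-separators (Acid and de Campos 1996; Tian, Paz and Pearl 1998). Our difficulty is that we need shields from direct causes that have not been found yet. The next result shows that it suffices to know those in $\mathbf B_V$.

**Proposition 10.** *Let $w\ge1$. Given $H$, a feature $V$, the set $\mathbf S_V$ and a set $\mathbf T_0\subseteq\mathbf B_V\setminus\{V\}$, one can compute in time $n^{w+O(1)}$ a family $\mathcal F(V,\mathbf T_0)$ of $O(n^{w-1})$ sets with the following property. For every $\mathbf T\subseteq\mathbf X\setminus\{V\}$ with $\mathbf T\cap\mathbf B_V=\mathbf T_0$, the family contains a smallest shield of $V$ from $\mathbf T$.*

At each level, Algorithm 1 grows a set $\mathbf U$, in the spirit of Margaritis and Thrun (1999), and then tries to confirm its members. It uses two checks.

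- A feature $V\notin\mathbf U$ is *cleared* if some candidate $\mathbf Z$ shields $V$ from $\mathbf U$ and satisfies $\mathcal I(V,\mathbf Z,Y)$. In the first phase, the candidates are all sets of at most $k$ other features. In the second phase, they are all sets of at most $w$ other features, together with the members of $\mathcal F(V,\mathbf U\cap\mathbf B_V)$ of size at most $k$.
- To *confirm* $V\in\mathbf U$, we choose one pair $(X,\mathbf Z)$ with $|\mathbf Z|\le k$ that isolates $V$ from $\mathbf U\setminus\{V\}$. In the second phase, we only try $X=V$ with a smallest shield $\mathbf Z$. The feature is confirmed if a pair is found and its outcome test is positive.

All answers are cached, and pools are read from $H$ in the second phase.

**Algorithm 1: Discovery of Direct Causes**

```
 1  order the features arbitrarily; start in the first phase
 2  for k = 0, 1, 2, ... do
 3      if in the first phase then
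 4          run all outcome tests of order k
 5          if some Z of size k has I(X, Z, Y) for all features X ∉ Z then return Z
 6          run all feature tests of order k
 7      U ← ∅
 8      while some feature outside U is not cleared do
 9          add the earliest such feature to U
10      if every V ∈ U is confirmed then return U
11      if in the first phase and w ≤ k then
12          compute H and reorder the features (Proposition 9); start the second phase
```

When weak faithfulness is also assumed, we make one change. In the first phase, a feature is cleared iff it lies in the pool of a negative outcome test. We call this the *weakly faithful variant*. Neither version is given $c$, $w$, $\kappa$ or $\kappa'$.

**Theorem 11.** *If $\Pr$ is canonical, then Algorithm 1 returns the direct causes of $Y$ using tests of order at most $\kappa$. It runs $O(n^{m+2})$ tests and takes time $n^{m+O(1)}$, where*
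$$m=\min\{\kappa,\ w,\ c-1\}$$
*and the implied constants are absolute. If $\Pr$ is also weakly faithful, then the same holds for the weakly faithful variant with $\kappa'$ in place of $\kappa$.*

Combining this with Theorem 7 answers our first question.

**Corollary 12.** *On every P-MAP of a predictive graph, the least order at which the direct causes can be discovered is exactly $\kappa$ if canonicity is assumed, and exactly $\kappa'$ if canonicity and weak faithfulness are assumed.*

We next show that, for fixed bounds on $\kappa$, $w$, $c$ and the order, the exponent in Theorem 11 cannot be lowered by more than 2. The counting argument is similar to one of Korhonen, Fomin and Parviainen (2024).

**Proposition 13.** *Let $1\le r\le q<n$. There is a class of P-MAPs of predictive graphs with $\kappa'=\kappa=w=c=r$ on which every correct algorithm with tests of order at most $q$ needs at least $\big(\binom nr-1\big)/\binom qr$ tests in the worst case.*

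## 6 Comparison with Existing Methods

Table 1 summarizes the guarantees. Grow-Shrink (Margaritis and Thrun 1999) and IAMB (Tsamardinos, Aliferis and Statnikov 2003) run few tests, but they condition on their entire current blanket.

| Method | Assumptions | Largest order | Number of tests |
|---|---|---|---|
| Grow-Shrink, IAMB | canonicity | at least $c-1$ | polynomial |
| Conditioning on neighbors in $M$ | canonicity, $M$ given | $\Delta$ | $n$ |
| Adjacency search with I-decomposability | both | up to $c$ | $O(n^{c+1})$ |
| Algorithm 1 | canonicity | at most $\kappa$ | $O(n^{\min\{\kappa,w,c-1\}+2})$ |
| Weakly faithful variant | both | at most $\kappa'$ | $O(n^{\min\{\kappa',w,c-1\}+2})$ |

*Table 1: Guarantees for discovering direct causes. "Both" means canonicity and weak faithfulness.*

Algorithm 1 pays for feature tests, so it need not run fewer tests than adjacency search on every distribution. The saving can be exponential, however, already for tree-structured features.

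**Proposition 14.** *Let $\Pr$ be a P-MAP of a predictive graph whose features form a tree directed away from a root, with any $c\ge1$ of them as parents of $Y$. Adjacency search with the I-decomposability rule runs at least $c2^{c-1}$ tests and reaches order at least $c-1$. Algorithm 1 runs $O(n^3)$ tests of order at most $\min\{c,\Delta\}$.*

## 7 Conclusion

We related the discovery of direct causes to group testing and obtained a complete rule for skipping outcome tests. We determined the least order of tests on each predictive graph, with and without the weak faithfulness assumption. We then gave an algorithm that attains this order and is polynomial whenever the features have bounded width. Our analysis assumes correct test answers, and the optimality of the order is proved only for P-MAPs of predictive graphs. Open directions include an empirical study with finite samples, the exact order for other canonical distributions, and the remaining factor of at most $n^2$ in the number of tests.

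## A Proofs

For canonical $\Pr$, let $G$ and $H$ be any ADMGs that are P-MAPs of $\Pr$ and $\Pr(\mathbf X)$, respectively. The latter exists by (F3). By (F2), $M=H^{\mathbf X}$, and $\mathbf C$ consists of the features joined to $Y$ by a collider path in $G$. The interior variables of such a path are therefore in $\mathbf C$ as well. A walk between distinct variables whose interior occurrences are all colliders can be shortened to a collider path.

For $\mathbf T\subseteq\mathbf X$, let $H_{\mathbf T}$ be the predictive graph obtained from $H$ by adding $Y$ with parents $\mathbf T$. By (F4), it has a strictly positive P-MAP. This distribution is canonical and weakly faithful, has direct causes $\mathbf T$, and has the same feature independencies as $\Pr$.

### Auxiliary Lemmas

**Lemma 15.** *Let $K\in\{G,H\}$, let $V$ be a feature, let $\mathbf T\subseteq\mathbf X\setminus\{V\}$, and let $\mathbf A=\mathrm{An}(\{V\}\cup\mathbf T)$ in $K$. Call a subset of $\mathbf A\setminus\{V\}$ a cut if it meets every path of $K^{\mathbf A}$ from $V$ to $\mathbf T$, possibly at its last variable.*

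*(a) Every smallest shield of $V$ from $\mathbf T$ lies in $\mathbf A$. If $K=H$, the smallest shields are exactly the smallest cuts.*

*(b) If $V\in\mathrm{An}(\mathbf T)$, then $\mathrm{sh}(V,\mathbf T)=\mathrm{iso}(V,\mathbf T)$.*

*Proof.* (a) By (F1), a set $\mathbf Z\subseteq\mathbf X\setminus\{V\}$ is a shield iff $\mathcal I(V,\mathbf Z,\mathbf T\setminus\mathbf Z)$. By (F2), every cut consisting of features is therefore a shield. Conversely, a shield $\mathbf Z$ separates $V$ from $\mathbf T\setminus\mathbf Z$ in a supergraph of $K^{\mathbf A}$. Hence $\mathbf Z\cap\mathbf A$ is a cut, and so a shield. Both claims follow.

(b) Let $(X,\mathbf Z)$ isolate $V$ from $\mathbf T$, with $X\ne V$. The set $\mathbf A'=\mathrm{An}(\{X\}\cup\mathbf Z\cup\mathbf T)$ contains $V$. By (F2), the graph $K^{\mathbf A'}-\mathbf Z$ has a path from $X$ to $V$ and no path from $X$ to $\mathbf T$. It thus has no path from $V$ to $\mathbf T$. Since $\mathrm{An}(\{V\}\cup\mathbf Z\cup\mathbf T)\subseteq\mathbf A'$, the set $\mathbf Z$ is a shield by (F2). This proves $\mathrm{sh}\le\mathrm{iso}$, and the reverse inequality holds by definition. ∎

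**Lemma 16.** *If a $\mathbf Z$-open walk in $G$ from a feature $X$ to $Y$ lies in an ancestral set $\mathbf A$, then $\mathbf D(X,\mathbf Z)$ contains a neighbor of $Y$ in $G^{\mathbf A}$.*

*Proof.* Stop the walk at the first occurrence of $Y$, and let $P$ be the last earlier variable outside $\mathbf Z$. All occurrences between $P$ and $Y$ are colliders, so $P$ is a neighbor of $Y$ in $G^{\mathbf A}$. Either $P=X$ or the walk up to $P$ is a $\mathbf Z$-open walk between distinct features. In both cases $P\in\mathbf D(X,\mathbf Z)$. ∎

**Lemma 17.** *Let $\mathbf A$ be ancestral in $K\in\{G,H\}$, and let $V\in\mathbf A$ be a feature with no child in $\mathbf A$. Let $\mathbf N$ be the neighbors of $V$ in $K^{\mathbf A}$, and suppose $Y\notin\mathbf N$. Then $|\mathbf N|\le w$ and $\mathcal I(V,\mathbf N,\mathbf A\setminus(\mathbf N\cup\{V\}))$.*

*Proof.* The independence follows from (F2). Every collider path from $V$ inside $\mathbf A$ has an arrowhead at $V$ and lies in $\mathbf N\cup\{V\}\subseteq\mathbf X$. Joining two such paths at $V$ makes $V$ a collider. Hence any two members of $\mathbf N\cup\{V\}$ are joined by a collider path of features, and so are dependent given all other features. Thus $\mathbf N\cup\{V\}$ is a clique of $M$. If $P$ is its earliest member in the ordering of Definition 2, then all other members lie in $\mathbf S_P$. This gives $|\mathbf N|\le w$. ∎

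### Proof of Theorem 4

Part (a) follows from (F1) and Lemma 16 with $\mathbf A=\mathbf X\cup\{Y\}$. The if direction of (c) holds because $X\in\mathbf D(X,\mathbf Z)$.

For the remaining claims, suppose $\mathbf Q=\mathbf D(X,\mathbf Z)$ meets $\mathbf C$, and that either $|\mathbf Q\cap\mathbf C|=1$ or $\Pr$ is weakly faithful. By (F3), we may take $G$ to be a MAG. Under weak faithfulness, every direct cause is then adjacent to $Y$.

Let $\omega$ be a shortest $\mathbf Z$-open walk from $X$ to $(\mathbf C\setminus\mathbf Z)\cup\{Y\}$, of length zero if $X\in\mathbf C$. If it ends at $Y$, the test is positive. Otherwise it ends at some $V\in\mathbf Q\cap\mathbf C$. Let $\pi$ be a collider path from $V$ to $Y$, chosen to be a single edge under weak faithfulness.

If $\omega$ has positive length, then $V$ is not a collider where $\omega$ meets $\pi$. Suppose it were, and let $P$ be the last variable before $V$ on $\omega$ that is outside $\mathbf Z$. By minimality of $\omega$, we have $P\notin\mathbf C\cup\{Y\}$. But all occurrences between $P$ and $Y$ on the combined walk are colliders, so $P\in\mathbf C$, a contradiction.

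Now follow $\omega$ and then $\pi$ until the first variable $P'$ after $V$ that is outside $\mathbf Z$. This walk is $\mathbf Z$-open. If $P'\ne Y$, then $P'$ is interior to $\pi$ and is a second member of $\mathbf Q\cap\mathbf C$. Each of our two hypotheses rules this out. Hence $P'=Y$ and the test is positive. ∎

### Proof of Corollary 5

By Theorem 4, an outcome test is positive iff its pool meets $\mathbf C$. Hence $\mathbf C\subseteq\mathbf U$, and $\mathbf C$ meets every $\mathbf P_j\cap\mathbf U$. This proves the two implications.

Suppose neither applies. Then both $\mathbf U$ and $\mathbf U\setminus\mathbf Q$ meet every $\mathbf P_j$ and avoid all pools of negative tests. So $H_{\mathbf U}$ and $H_{\mathbf U\setminus\mathbf Q}$ both reproduce the earlier answers. The new test is positive for the first graph and negative for the second. ∎

### Proof of Theorem 7

Let $G$ be the predictive graph and $H$ its subgraph on the features, so $G=H_{\mathbf C}$. For each $k$ below the claimed bound, we construct a distribution in the relevant class with different direct causes, the same feature independencies, and the same answers to all tests of order at most $k$. An algorithm that runs only such tests on $\Pr$ returns the same set on both distributions, and so errs on one.

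(a) Let $k<\kappa'$, and choose $V$ with $\mathrm{iso}(V,\mathbf C\setminus\{V\})>k$. Every pool of order at most $k$ that contains $V$ also meets $\mathbf C\setminus\{V\}$. By Theorem 4, the graphs $H_{\mathbf C\cup\{V\}}$ and $H_{\mathbf C\setminus\{V\}}$ agree on all outcome tests of order at most $k$. They also agree on all feature tests.

It remains to consider tests that condition on $Y$. In a predictive graph, every interior occurrence of $Y$ on a walk is a collider. Hence features $X,X'$ are m-connected given $\mathbf Z\cup\{Y\}$ iff they are m-connected given $\mathbf Z$, or both are m-connected to $Y$ given $\mathbf Z$. Indeed, an open walk through $Y$ can be split at the first and last occurrences of $Y$, and two $\mathbf Z$-open walks to $Y$ can be joined there. These tests are thus determined by outcome and feature tests of lower order. One of the two graphs is $G$, and the other gives the required distribution.

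(b) By (a), we may assume $\kappa'\le k<\kappa$. Some $V\notin\mathbf C$ then has $\mathrm{iso}(V,\mathbf C)\le k<\mathrm{sh}(V,\mathbf C)$. By Lemma 15(b), $V\notin\mathrm{An}(\mathbf C)$. So neither $V$ nor $Y$ has a child in $\mathbf A=\mathrm{An}(\{V,Y\})$. As in the closure construction of Kocaoglu (2023), let $G'$ be $G$ with the edge $V\leftrightarrow Y$ added. A P-MAP of $G'$ given by (F4) is canonical and has $V$ as a direct cause. Its feature independencies are unchanged, since $Y$ still has no children.

Let $|\mathbf Z|\le k$, where $\mathbf Z$ may contain $V$ or $Y$, and put $\mathbf Z'=(\mathbf Z\cap\mathbf A)\setminus\{V,Y\}$. This set is too small to shield $V$ from $\mathbf C$. By Theorem 4(c), $G$ has a $\mathbf Z'$-open walk $\pi$ from $V$ to $Y$, and it lies in $\mathbf A$ by (F1).

Since $V$ and $Y$ have no children in $\mathbf A$, the walk $\pi$ has arrowheads at both ends. Neither variable occurs in its interior, where it would be a collider outside $\mathbf Z'$. So an interior occurrence on $\pi$ is a collider iff its variable is in $\mathbf Z$. Replacing every use of $V\leftrightarrow Y$ by $\pi$ or its reverse thus turns a $\mathbf Z$-open walk of $G'$ into one of $G$. Conversely, open walks of $G$ are open in $G'$. The two graphs therefore agree on all tests of order at most $k$. ∎

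### Proof of Proposition 8

Let all variables take values $\pm1$. Put $\chi=x_1\cdots x_n$ and $\varepsilon=1/(n+2)$, and define
$$\Pr{}_1(\mathbf x,y)=2^{-n-1}\Big(1+\varepsilon y\sum_{i\le n}x_i\Big),$$
$$\Pr{}_2(\mathbf x,y)=2^{-n-1}\Big(1+\frac\chi2\Big)\Big(1+\varepsilon y\Big(\sum_{i<n}x_i+2x_1\cdots x_{n-1}\Big)\Big).$$
Both are strictly positive distributions. The direct causes are all features under $\Pr_1$, and all except $X_n$ under $\Pr_2$. Expanding with $x_i^2=1$ gives
$$2^{n+1}(\Pr{}_2-\Pr{}_1)=\frac\chi2+\varepsilon y\Big(2x_n\chi+\frac12\sum_{i<n}x_i\chi\Big).$$
Each monomial on the right involves exactly $n$ variables. So the distributions have the same marginals on any $n-1$ variables, and agree on all tests of order at most $n-3$.

We are left to check weak faithfulness. Under either distribution, a proper subset $\mathbf R$ of the features is uniform. For $X_i\in\mathbf R$, the multilinear polynomial $\mathbb E[Y\mid\mathbf R]$ has coefficient $\varepsilon$ on $x_i$, since the monomials $x_j\chi$ have degree $n-1\ge2$. Hence $\overline{\mathcal I}(X_i,\mathbf R\setminus\{X_i\},Y)$. For $\mathbf R=\mathbf X$, this holds for every direct cause by definition. Both distributions are thus weakly faithful, and $\Pr_1$ has the stated property. ∎

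### Proof of Proposition 9

(a) Let $|\mathbf S|\le k$. By (F1), a set $\mathbf B\subseteq\mathbf X\setminus\mathbf S$ contains $\mathbf D(X,\mathbf S)$ for all $X\in\mathbf B$ iff $\mathcal I(\mathbf B,\mathbf S,\mathbf X\setminus(\mathbf B\cup\mathbf S))$. By (F2) in $H$, this holds iff $\mathbf B$ is a union of components of $M-\mathbf S$. The components can therefore be computed by closing single features under pools.

Starting from $\mathbf R=\mathbf X$, look for $V\in\mathbf R$ and $\mathbf S\not\ni V$ of size at most $k$ such that the component of $V$ in $M-\mathbf S$ contains no other member of $\mathbf R$. List $V$ next, remove it from $\mathbf R$, and repeat. If this exhausts $\mathbf R$, the resulting ordering shows that $w\le k$. Conversely, if $w\le k$, the procedure never gets stuck, because the earliest member of $\mathbf R$ in an optimal ordering always qualifies.

To construct $H$, consider two features $V,V'$ that some set of features separates. By acyclicity, we may assume $V\notin\mathrm{An}(V')$. Then $V$ has no child in $\mathbf A=\mathrm{An}(\{V,V'\})$. By (F2), the two are not adjacent in $H^{\mathbf A}$. Lemma 17 thus gives a separating set of size at most $w$. So the tests provide a separating set for every separable pair, and (F3) applies.

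(b) If $V\in\mathrm{An}(\mathbf T)$ in $H$, use Lemma 15(b). Otherwise $V$ has no child in $\mathrm{An}(\{V\}\cup\mathbf T)$, and Lemma 17 gives a shield of size at most $w$. ∎

### Proof of Proposition 10

Write $\mathbf S=\mathbf S_V$ and $\mathbf B=\mathbf B_V$. All ancestors are taken in $H$. A *guess* consists of sets $\mathbf P\subseteq\mathbf S$, $\mathbf Z_0\subseteq\mathbf X\setminus\mathbf B$ and $\mathbf L\subseteq\mathbf P\setminus\mathbf Z_0$, where either $\mathbf Z_0=\mathbf S$ or $|\mathbf Z_0|<|\mathbf S|$.

For each guess, put $\mathbf A'=\mathrm{An}(\{V\}\cup\mathbf T_0\cup\mathbf P)$. Let $J$ be the graph on $(\mathbf A'\cap\mathbf B)\cup(\mathbf P\setminus\mathbf Z_0)$ formed by the edges of $H^{\mathbf A'}$ that have an end in $\mathbf B$. Its *sources* are $\{V\}\cup\mathbf L$, and its *sinks* are $\mathbf T_0\cup(\mathbf P\setminus(\mathbf L\cup\mathbf Z_0))$. By a maximum flow computation, find a smallest $\mathbf Z_1\subseteq(\mathbf A'\cap\mathbf B)\setminus\{V\}$ that meets every path of $J$ from a source to a sink. If one exists, add $\mathbf Z_0\cup\mathbf Z_1$ to the family.

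Let $r=w-1$. There are at most 6 guesses if $r=0$. Otherwise their number is at most
$$3^{w}\Big(1+\sum_{j\le r}\binom nj\Big)\le 6\Big(\frac{3en}{r}\Big)^{r}\le 6e^3n^{r}.$$
This proves the bounds on size and time.

Now fix $\mathbf T$ with $\mathbf T\cap\mathbf B=\mathbf T_0$. Let $\mathbf A=\mathrm{An}(\{V\}\cup\mathbf T)$, and let $\mathbf Z$ be a smallest cut in the sense of Lemma 15. By that lemma, it suffices to find a guess that produces a cut of size at most $|\mathbf Z|$.

*Choosing the guess.* Put $\mathbf P=\mathbf A\cap\mathbf S$. Since $H^{\mathbf A}$ is a subgraph of $M$, its paths can leave $\mathbf B$ only through $\mathbf P$. Hence $(\mathbf Z\cap\mathbf B)\cup\mathbf P$ is a cut, which gives $|\mathbf Z\setminus\mathbf B|\le|\mathbf P|\le|\mathbf S|$. If both are equalities, then $\mathbf P=\mathbf S$, and we replace $\mathbf Z$ by this cut. Thus $\mathbf Z_0=\mathbf Z\setminus\mathbf B$ is an allowed choice. Let $\mathbf W$ be the component of $V$ in $H^{\mathbf A}-\mathbf Z$, which avoids $\mathbf T$, and put $\mathbf L=\mathbf W\cap\mathbf S$.

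*The graph $J$ consists of exactly the edges of $H^{\mathbf A}-\mathbf Z_0$ with an end in $\mathbf B$.* We have $\mathbf P\subseteq\mathbf A'\subseteq\mathbf A$. A member of $\mathbf A\cap\mathbf B$ has a directed path to $\{V\}\cup\mathbf T$. This path either meets $\mathbf P$, or stays in $\mathbf B$ and ends in $\{V\}\cup\mathbf T_0$. So $\mathbf A$ and $\mathbf A'$ agree on $\mathbf B\cup\mathbf S$. Moreover, a collider path with an end in $\mathbf B$ lies in $\mathbf B\cup\mathbf S$, since all its other variables are adjacent to that end in $M$. Hence $H^{\mathbf A}$ and $H^{\mathbf A'}$ have the same edges at $\mathbf B$, as claimed.

*The set produced is small.* A path of $J$ that starts at a source and avoids $\mathbf Z\cap\mathbf B$ stays in $\mathbf W$, which contains no sink. So $\mathbf Z_1$ exists and $|\mathbf Z_1|\le|\mathbf Z\cap\mathbf B|$. This gives $|\mathbf Z_0\cup\mathbf Z_1|\le|\mathbf Z|$.

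*The set produced is a cut.* Let $\mathbf W_1$ be the variables reachable from the sources in $J-\mathbf Z_1$, and put
$$\mathbf W'=(\mathbf W\setminus\mathbf B)\cup(\mathbf W_1\cap\mathbf B).$$
This set contains $V$ and avoids $\mathbf T$. Consider an edge of $H^{\mathbf A}$ from $X\in\mathbf W'$ to $X'\notin\mathbf Z_0\cup\mathbf Z_1$. We show that $X'\in\mathbf W'$.

- If neither end is in $\mathbf B$, then $X\in\mathbf W$ and $X'\notin\mathbf Z$. Hence $X'\in\mathbf W\setminus\mathbf B$.
- If $X\in\mathbf B$, then the edge is in $J$ and $X'\in\mathbf W_1$. Since $X'$ is not a sink, it lies in $\mathbf B$ or in $\mathbf L\subseteq\mathbf W\setminus\mathbf B$.
- If only $X'$ is in $\mathbf B$, then $X\in\mathbf W\cap\mathbf S=\mathbf L$ is a source. Hence $X'\in\mathbf W_1\cap\mathbf B$.

No path from $V$ that avoids $\mathbf Z_0\cup\mathbf Z_1$ can therefore reach $\mathbf T$. ∎

### Proof of Theorem 11

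All ancestors are taken in $G$. We first treat the basic algorithm, starting with an observation.

(∗) *A feature $P\notin\mathbf U$ is not cleared if it has a collider path to $Y$ whose interior lies in $\mathrm{An}(\mathbf U\cup\{Y\})$.*

Indeed, if $\mathbf Z$ cleared $P$, then $\mathcal I(P,\mathbf Z,(\mathbf U\setminus\mathbf Z)\cup\{Y\})$ would hold by (F1). But $P$ and $Y$ are adjacent in the augmented graph of $\mathrm{An}(\{P,Y\}\cup\mathbf Z\cup\mathbf U)$, contradicting (F2).

*Any set returned in line 10 is correct.* Suppose the loop in lines 8–9 ends with $\mathbf C\not\subseteq\mathbf U$. Take a collider path from a member of $\mathbf C\setminus\mathbf U$ to $Y$, and let $P$ be the last such member on it. The variables between $P$ and $Y$ are in $\mathbf C$, and hence in $\mathbf U$. By (∗), $P$ is not cleared, so the loop could not have ended. Thus $\mathbf C\subseteq\mathbf U$.

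If $V$ is confirmed, then some positive test has a pool that meets $\mathbf U$ only in $V$. This pool contains a direct cause by Theorem 4(a), so $V\in\mathbf C$.

*At a level $k\ge\kappa$, line 9 adds only direct causes.* Suppose $\mathbf U\subseteq\mathbf C$ and that the earliest uncleared feature outside $\mathbf U$ is some $V\notin\mathbf C$. We obtain a contradiction by finding a candidate that clears $V$.

In the first phase, a smallest shield of $V$ from $\mathbf C$ is a candidate. It shields $V$ from $\mathbf U$, and its outcome test is negative by Theorem 4(a).

In the second phase, put $\mathbf A=\mathrm{An}(\mathbf U\cup\{Y\})$. Suppose first that $V\notin\mathbf A$. Then $V$ has no child in $\mathrm{An}(\mathbf A\cup\{V\})$. It is not adjacent to $Y$ in the augmented graph of this set, because $V\notin\mathbf C$. Lemma 17 gives a set of at most $w$ features that clears $V$.

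Now suppose $V\in\mathbf A$. Let $\mathbf T$ consist of $\mathbf U$ and the neighbors of $Y$ in $G^{\mathbf A}$, so that $\mathbf T\subseteq\mathbf C\cap\mathbf A$. By (∗), no member of $\mathbf T\setminus\mathbf U$ is cleared. These members therefore come later than $V$ and lie outside $\mathbf B_V$. Hence
$$\mathbf T\cap\mathbf B_V=\mathbf U\cap\mathbf B_V.$$
By Proposition 10, the family $\mathcal F(V,\mathbf U\cap\mathbf B_V)$ contains a smallest shield $\mathbf Z$ of $V$ from $\mathbf T$. It is a candidate, since $|\mathbf Z|\le\mathrm{sh}(V,\mathbf C)\le k$, and it shields $V$ from $\mathbf U$.

By Lemma 15(a) in $G$, we have $\mathbf Z\subseteq\mathrm{An}(\{V\}\cup\mathbf T)\subseteq\mathbf A$. A $\mathbf Z$-open walk from $V$ to $Y$ would thus lie in $\mathbf A$. By Lemma 16, $\mathbf D(V,\mathbf Z)$ would then meet $\mathbf T$, which is impossible. So $\mathcal I(V,\mathbf Z,Y)$ holds, and $\mathbf Z$ clears $V$.

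*The algorithm stops by level $\kappa$.* At that level, the previous two steps give $\mathbf U=\mathbf C$. Each $V\in\mathbf C$ has an isolating pair of order at most $\kappa'\le k$. In the second phase we have $k>w$, so it also has a shield of size at most $k$ by Proposition 9(b). The chosen pool contains exactly one direct cause, and its test is positive by Theorem 4(b). Every member of $\mathbf U$ is therefore confirmed. If $w=0$, then $\kappa\le\Delta=0$ and the second phase is never reached, so Proposition 10 is needed only for $w\ge1$.

*Any set returned in line 5 is correct.* By (F1), such a set satisfies $\mathcal I(\mathbf X\setminus\mathbf Z,\mathbf Z,Y)$. By weak union, it contains $\mathbf C$. Since $|\mathbf Z|=k\le\kappa\le c$, it equals $\mathbf C$.

*The weakly faithful variant.* In the first phase, no direct cause is cleared, by Theorem 4(c). Hence $\mathbf C\subseteq\mathbf U$, and returned sets are correct as before. At a first-phase level $k\ge\kappa'$, every other feature lies in a pool that avoids $\mathbf C$ and is cleared by Theorem 4(a). Then $\mathbf U=\mathbf C$ is confirmed. This settles the case $\kappa'\le w$. If $\kappa'>w$, then $\kappa=\kappa'$ by Proposition 9(b), and the analysis of the second phase applies unchanged.

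*The number of tests.* A first-phase level $k$ runs at most $n^{k+1}/k!$ outcome tests and $n^{k+2}/k!$ feature tests. Such a level satisfies $k\le\min\{\kappa,w\}$. If it has $k=c$, then $\mathbf C$ passes line 5 by Theorem 4(a), and the algorithm returns before line 6. So line 6 runs only at levels $k\le m$, and line 4 only at levels $k\le m+1$. The first phase thus uses $O(n^{m+2})$ tests.

The second phase is reached only if $w<\kappa\le c$, in which case $m=w$. It has at most $n$ levels, each with at most $n+1$ scans of the $n$ features. Candidates of size at most $w$ were already tested, so checking one feature takes $O(n^{w-1})$ new tests. Confirmation adds at most $n$ tests per level. The total is $O(n^{w+2})$. The same count applies to the variant, with $\kappa'$ in place of $\kappa$.

Finally, the algorithm makes polynomially many passes over lists of length $n^{m+O(1)}$, and polynomially many calls to Propositions 9 and 10 and to a minimum cut routine. This gives the time bound. ∎

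### Proof of Proposition 13

For each set $\mathbf T$ of $r$ features, form a complete DAG on $\mathbf T$. Make every other variable, including $Y$, a child of all members of $\mathbf T$, and take a P-MAP given by (F4). Its Markov network $M$ has treewidth $r$ and a clique of size $r+1$, so $w=c=r$.

Every test with $\mathbf T\not\subseteq\mathbf Z$ is positive, because its two variables are adjacent or have a common parent in $\mathbf T\setminus\mathbf Z$. In particular, all pools of order below $r$ meet $\mathbf T$. Hence $\kappa'=\kappa=r$.

Now answer every test positively. A test of order at most $q$ rules out at most $\binom qr$ choices of $\mathbf T$. After fewer than $\big(\binom nr-1\big)/\binom qr$ tests, at least two choices remain consistent with all answers, so a correct algorithm cannot yet stop on either. ∎

### Proof of Proposition 14

The tree has no colliders. So any two features are marginally dependent, and the I-decomposability rule never applies. Adjacency search never removes a direct cause, and therefore tests each one against all $2^{c-1}$ subsets of the others. The Markov network $M$ is the tree itself, so $w\le1$. The claim for Algorithm 1 follows from Theorem 11 and $\kappa\le\min\{c,\Delta\}$. ∎
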